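\documentclass[preprint,amsmath,amssymb,aps]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The Onset of Self-Sustained Clusters in $p$-spin Models with Large $p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A set of spins is a self-sustained cluster if, on each of its members, the field generated inside the set exceeds the rest of the field in modulus. In the 3-spin model such clusters have been reported even at high temperature, which suggests that their mere existence is unrelated to the glass transition. We prove that the picture changes at large $p$. In the Ising $p$-spin model, with $N\to\infty$ and then $p\to\infty$, there is a sharp onset temperature. Above it a typical equilibrium configuration has no self-sustained cluster except the whole system, and below it there are exponentially many. The onset occurs when the fraction of spins opposing their local field falls to $\lambda_*/p$, with $\lambda_*$ an explicit constant. It lies above the mean-field dynamical temperature, and the ratio of the two tends to one. In the same limit we obtain the quenched entropy of the clusters in the critical window. Finally, for every $p\ge2$ and every positive temperature, all proper clusters of a typical configuration leave out a positive fraction of the spins.
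\end{abstract}

\maketitle

Mean-field theory predicts that the $p$-spin model falls out of equilibrium at a dynamical temperature $T_d$, where its free energy has no singularity~\cite{KT,FLPR}. Below $T_d$ the Gibbs measure is expected to shatter into exponentially many states. For Ising spins and large $p$, El Alaoui proved shattering up to a temperature that matches $T_d$ at leading order~\cite{EA}. These descriptions compare different configurations. It is less clear what changes inside a single one.

Self-Sustained Clusters (SSC) were introduced by Yeung and Saad, in the SK model, to address this point~\cite{YS}. Rocchi, Saad and Yeung computed their entropy in the 3-spin model with a replica symmetric ansatz~\cite{RSY}, and later related them numerically to slow spins on sparse graphs~\cite{RSY2}. For $p=3$ they found SSC even far above $T_d$, with an entropy that varies smoothly with temperature. They sought a signature of the glassy regime in the stability and size of the clusters. In particular, they suggested that the largest relative size $r_0$ reaches one at a temperature close to $T_d$.

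In this work we ask whether there can be a temperature at which SSC first appear, and whether it is related to $T_d$. For large $p$ the answer to both questions is yes. We locate this temperature and compute the entropy of the clusters around it, without replicas. We also show that $r_0<1$ at every positive temperature and for every $p$, including $p=3$. To our knowledge these are the first rigorous results on the SSC of equilibrium spin glass configurations.

\emph{Model:}
The Ising $p$-spin model~\cite{Derrida} has Hamiltonian
\begin{equation}
H(s)=-\sum_{I}J_I s_I\,,\qquad s_I=\prod_{i\in I}s_i\,,
\end{equation}
where $I$ runs over the $p$-element subsets of $[N]=\{1,\dots,N\}$, called interactions. The $J_I$ are independent centered Gaussians of variance $p!/(2N^{p-1})$. We draw $s$ from the Gibbs measure at inverse temperature $\beta=1/T$. An event holds with high probability (w.h.p.) if its probability over $J$ and $s$ tends to one as $N\to\infty$, at fixed $p$ and $\beta$.

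Let $d=\binom{N-1}{p-1}$ and $W_I=J_Is_I/\sqrt{d\Var J_I}$. For $i\in C\subset[N]$, the total, in-cluster and remaining fields, measured along $s_i$, are
\begin{equation}
h_i=\sum_{I\ni i}W_I\,,\qquad a_i=a_i(C)=\sum_{I:\,i\in I\subset C}W_I\,,\qquad b_i=h_i-a_i\,.
\end{equation}
A nonempty set $C$ is an SSC if $a_i^2>b_i^2$ on $C$, that is, if
\begin{equation}
h_i\,(2a_i-h_i)>0\qquad\forall\, i\in C\,.
\label{ssc}
\end{equation}
For $p=2$ and $p=3$ this is the definition of Refs.~\cite{YS,RSY}, with zero resilience parameter. The whole system is almost surely an SSC, and we call all the others \emph{proper}.

We write $\varphi$ and $\Phi$ for the standard Gaussian density and distribution function, and set $\bar\Phi=1-\Phi$ and $L=-\log\Phi$. Temperatures and sizes are measured by
\begin{equation}
m=\beta\sqrt{p/2}\,,\qquad \lambda=p\,\bar\Phi(m)\,,\qquad
1-\frac{|C|}{N}=\frac{v(C)^2}{8p\log p}\,,
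\end{equation}
with $v(C)\ge0$. The parameter $\lambda$ increases with $T$. For $p\ge3$ and $\beta\le1/2$ the empirical law of the $h_i$ tends to a Gaussian of mean $m$ and variance one. In that range $\lambda$ is the mean number of spins per interaction that oppose their local field.

\emph{Analysis:}
We first give the heuristic count; all proofs are in the Supplemental Information. Let $\lambda$ and $v$ be of order one. Leaving out the spins of $D=[N]\setminus C$ makes $2a_i-h_i$ differ from $h_i$ by a Gaussian noise of width $w=v/\sqrt{2\log p}$, plus a drift $wt$ common to all sites. About $\exp[\frac Np(\frac{v^2}8-\frac{t^2}2)]$ sets $D$ produce the drift $wt$. About $\frac Np\lambda v e^{vz}dz$ spins have $h_i/w\in[z,z+dz]$, and by Eq.~(\ref{ssc}) none of their fields may change sign. This leads to
\begin{gather}
G(v,t)=v\int_0^\infty\left[e^{vz}L(z+t)+e^{-vz}L(z-t)\right]dz\,,\\
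\Sigma_\lambda(v)=\max_{t\in\mathbb R}\left[\frac{v^2}{8}-\frac{t^2}{2}-\lambda G(v,t)\right],\qquad
\lambda_*=\sup_{v>0,\ t\in\mathbb R}\frac{v^2-4t^2}{8\,G(v,t)}\,.
\end{gather}
We have $0<\lambda_*\le1/2$. Indeed, with $y=v(v/2-t)$, the bound $L\ge\bar\Phi$ gives $G\ge e^y-1$, while $v^2/8-t^2/2\le y/2$. A rough numerical evaluation, not used in the proofs, gives $\lambda_*\approx0.12$, attained near $v=1.9$, $t=0.5$.

The upper bound on the number of SSC is a first moment conditioned on the local fields. For the lower bound, choosing $D$ is approximately a sparse perceptron problem. Related problems have been treated by conditional second moments, for sparse regression codes~\cite{VT} and for sparse Gaussian channels~\cite{NZ}. Here we control a moment of order $1+\theta$ by hypercontractivity, and then boost the probability by concentration, following an idea of Frieze~\cite{Frieze}. This yields sets that violate few of the constraints~(\ref{ssc}). We remove the violators one at a time and show that the resulting avalanche stops.

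\emph{Results:}
The first result covers clusters of all sizes, and temperatures deep in the glass phase as well as high ones.

\begin{theorem}\label{onset}
For every $\varepsilon>0$ there is $p_0$ such that, for all $p\ge p_0$ and $0\le\beta<\infty$:
\begin{itemize}
\item[(a)] if $\lambda\ge\lambda_*+\varepsilon$, w.h.p.\ there is no proper SSC;
\item[(b)] if $\lambda\le\lambda_*-\varepsilon$, w.h.p.\ there are at least $e^{cN}$ proper SSC, where $c=c(p,\beta)>0$.
\end{itemize}
\end{theorem}

Define the onset temperature $T_s$ by $\lambda=\lambda_*$. At the mean-field dynamical temperature $\lambda$ is of order $1/\log p$ (Lemma~\ref{Td}). Since $\bar\Phi(m)\sim\varphi(m)/m$, as $p\to\infty$,
\begin{align}
\frac{p}{2T_s^2}&=2\log p-\log\log p-\log(4\pi\lambda_*^2)+o(1)\,,\\
\frac{T_s}{T_d}&=1+(1+o(1))\,\frac{\log\log p}{2\log p}\,.
\end{align}
Thus the presence of a proper SSC in one equilibrium configuration locates $T_d$ at leading order. At the next order the two temperatures differ, and exponentially many SSC already exist in a narrow range above $T_d$.

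The second result gives the quenched entropy in the critical window.

\begin{theorem}\label{entropy}
Let $\beta=\beta_p$ be such that $\lambda\to\lambda_\infty\in(0,\infty)$ as $p\to\infty$. Fix $\varepsilon>0$ and $0<v_-<v_+<\infty$. Let $\mathcal N$ be the number of SSC with $v(C)\in[v_-,v_+]$, and let $\Sigma$ be the maximum of $\Sigma_{\lambda_\infty}$ on this interval. For all large $p$, w.h.p.,
\begin{equation}
\mathcal N=0\ \text{ if }\Sigma<0\,,\qquad
\left|\frac pN\log\mathcal N-\Sigma\right|\le\varepsilon\ \text{ if }\Sigma>0\,.
\end{equation}
Moreover, there is a compact subset of $(0,\infty)$ that, for all large $p$, w.h.p.\ contains $v(C)$ for every proper SSC.
\end{theorem}

In this window every proper cluster therefore leaves out of order $N/(p\log p)$ spins. A gap between the proper clusters and the whole system is in fact always present.

\begin{theorem}\label{gap}
For every $p\ge2$ and $0\le\beta<\infty$ there is $\delta_0>0$ such that w.h.p.\ no SSC has $(1-\delta_0)N\le|C|<N$.
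\end{theorem}

The reason is that leaving out $\delta N$ spins gains an entropy of order $\delta\log(1/\delta)$, but endangers a fraction of order at least $\sqrt\delta$ of the other spins. So there is no positive temperature at which $r_0$ reaches one. Our $\delta_0$ is small, and the theorem is compatible with a gap too narrow to be resolved in the numerical solution of Ref.~\cite{RSY}.

\emph{Summary:}
As $p\to\infty$, self-sustained clusters appear at a sharp threshold with an explicit entropy, at a temperature asymptotic to $T_d$ and slightly above it. This supports the proposed link between SSC and the glass transition, although our results are static and do not show that SSC slow down the dynamics. We have not estimated $p_0$. The smallest $p$ with a phase free of proper clusters remains to be found, as does the sharpness of the onset at fixed $p$.

\begin{thebibliography}{99}
\bibitem{KT} T.~R. Kirkpatrick and D. Thirumalai, Phys. Rev. B \textbf{36}, 5388 (1987).
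\bibitem{FLPR} U. Ferrari, L. Leuzzi, G. Parisi and T. Rizzo, arXiv:1202.4168.
\bibitem{EA} A. El Alaoui, arXiv:2412.03511.
\bibitem{YS} C.~H. Yeung and D. Saad, Phys. Rev. E \textbf{88}, 032132 (2013).
\bibitem{RSY} J. Rocchi, D. Saad and C.~H. Yeung, arXiv:1611.02970.
\bibitem{RSY2} J. Rocchi, D. Saad and C.~H. Yeung, arXiv:1706.01047.
\bibitem{Derrida} B. Derrida, Phys. Rev. Lett. \textbf{45}, 79 (1980).
\bibitem{VT} R. Venkataramanan and S. Tatikonda, arXiv:1401.5272.
\bibitem{NZ} J. Niles-Weed and I. Zadik, arXiv:2102.12422.
\bibitem{Frieze} A.~M. Frieze, Discrete Math. \textbf{81}, 171 (1990).
\bibitem{BL} H.~J. Brascamp and E.~H. Lieb, J. Funct. Anal. \textbf{22}, 366 (1976).
\bibitem{Nelson} E. Nelson, J. Funct. Anal. \textbf{12}, 211 (1973).
\bibitem{Maurey} B. Maurey, Geom. Funct. Anal. \textbf{1}, 188 (1991).
\bibitem{KZ} F. Krzakala and L. Zdeborov\'a, Phys. Rev. Lett. \textbf{102}, 238701 (2009).
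\bibitem{BKL} A. Bovier, I. Kurkova and M. L\"owe, Ann. Probab. \textbf{30}, 605 (2002).
\bibitem{Vega} W. Fernandez de la Vega, J. Combin. Theory Ser. B \textbf{35}, 328 (1983).
\end{thebibliography}

\newpage

\section{Supplemental Information}

We begin with the properties of the model that we need. We then bound the entropy of SSC from above and from below, and finally prove Theorem~\ref{gap}.

Except in the last subsection, $N\to\infty$ first and $p\to\infty$ afterwards. The symbols $o$, $O$ and $\sim$ refer to this order of limits. Implied constants, and the positive constants $c_0,c_1,\dots$, do not depend on $N$ or $p$. We write $O_p$ when dependence on $p$ is allowed. Throughout,
\[
\ell=\sqrt{2\log p}\,,\quad D=[N]\setminus C\,,\quad n=|C|=rN\,,\quad k=|D|=\delta N\,,
\]
so that $v(C)=2\ell\sqrt{p\delta}$. A bar over a vector denotes the average of its entries.

We use three classical facts about the standard Gaussian measure $\gamma$, in any dimension.
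\begin{itemize}
\item[(G1)] If $X$ has law proportional to $e^{-U}d\gamma$ with $U$ convex, then $\E e^{\psi\cdot(X-\E X)}\le e^{|\psi|^2/2}$. This follows from the Brascamp--Lieb variance bound~\cite{BL}, applied to exponential tilts.
\item[(G2)] If $X,X'$ are standard Gaussian vectors with cross-covariance $\sqrt\omega\,\mathrm{Id}$, then $\|\E[f(X)|X']\|_{1+\theta}\le\|f(X)\|_{1+\theta\omega}$ for $\theta>0$~\cite{Nelson}.
\item[(G3)] $\gamma(\mathcal G)\,\gamma\{x:\mathrm{dist}(x,\mathcal G)\ge R\}\le e^{-R^2/4}$ for every measurable $\mathcal G$~\cite{Maurey}.
\end{itemize}

\subsection{Dynamical temperature}

The mean-field dynamical temperature~\cite{FLPR,EA} is the largest $T$ at which
\begin{equation}
q=\Psi(q):=\E\tanh(M^2+Mg)\,,\qquad M^2=m^2q^{p-1}\,,
\label{dyn}
\end{equation}
has a solution $q\in(0,1)$, where $g$ is a standard Gaussian.

\begin{lemma}\label{Td}
At $T_d$, the product $\lambda\log p$ stays between two positive constants as $p\to\infty$.
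\end{lemma}

\begin{proof}
From $\mathbf 1_{y<0}\le1-\tanh y\le2\min(1,e^{-2y})$ we get $\bar\Phi(M)\le1-\Psi\le4\bar\Phi(M)$. Also $\Psi\le M^2$, because $\tanh$ is odd and 1-Lipschitz.

Take $\lambda=1/(20\log p)$, so that $m\sim\ell$, and $q=1-1/(pm^2)$. Then $M^2\ge m^2-1$ and $1-\Psi(q)\le8\lambda/p<1-q$. Since $\Psi(1)<1$, Eq.~(\ref{dyn}) has a solution.

Conversely, let $q$ be a solution with $\lambda\ge1/(20\log p)$, and put $x=-(p-1)\log q$. The bound $q\le M^2$ gives $x=O(\log\ell)$. Since $e^{z^2/2}\bar\Phi(z)$ decreases,
\[
2x\ge p(1-q)\ge p\bar\Phi(M)\ge\lambda\exp[m^2(1-e^{-x})/2]\,.
\]
This gives first $m\sim\ell$ and then $x\to0$. The right side is then at least $\lambda m^2x/4$, so $\lambda\le8/m^2$.
\end{proof}

\subsection{Couplings seen from an equilibrium configuration}

At finite $N$ we use $m$ for $\beta\sqrt{d\Var J_I}$, which differs from $\beta\sqrt{p/2}$ by a factor $1+O_p(1/N)$. Let $\Prob_0$ be the law under which the $W_I$ are independent centered Gaussians of variance $1/d$. It is the standard Gaussian measure for the norm $\|W\|^2=d\sum_IW_I^2$. By gauge invariance, the equilibrium law of $W$ has density
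\begin{equation}
2^Ne^{-U(W)}\,,\qquad U(W)=\log\sum_{\sigma\in\{\pm1\}^N}\exp\Big[m\sum_IW_I(\sigma_I-1)\Big]\,,
\label{gauge}
\end{equation}
with respect to $\Prob_0$. The function $U$ is nonnegative, convex, and $2m$-Lipschitz for the norm $\|W\|_1=\sum_I|W_I|$.

In the \emph{planted} law~\cite{KZ} the $W_I$ are independent Gaussians of mean $m/d$ and variance $1/d$. For $p\ge3$ and $\beta\le1/2$, its total variation distance from the equilibrium law tends to zero as $N\to\infty$. This is a standard second moment fact~\cite{BKL}, whose proof we recall. The likelihood ratio is $\mathcal Z/\E\mathcal Z$, where $\mathcal Z$ is the partition function. For uniform $\sigma$,
\[
\frac{\E\mathcal Z^2}{(\E\mathcal Z)^2}=\E_\sigma\exp\Big[\frac{m^2}d\sum_I\sigma_I\Big]
=\E_\sigma\exp\Big[\frac{\beta^2}2N\bar\sigma^p+O_p(|\bar\sigma|+N^{-1})\Big]\,.
\]
The exponent tends to zero in probability and is at most $N\bar\sigma^2/8+O_p(1)$. Since $\E e^{N\bar\sigma^2/4}\le\sqrt2$, the expectation tends to one.

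For large $p$ and $m\le2\ell$ we may therefore work in the planted law. There the $h_i$ have mean $m$, variance one and covariances $\varrho=(p-1)/(N-1)$. They are i.i.d.\ up to a common Gaussian shift of variance $\varrho$. Hence w.h.p.\ $h$ lies in the set $\mathcal T$ defined by two conditions.
\begin{itemize}
\item[(T1)] The empirical distribution function of the $h_i-m$ is uniformly within $N^{-1/3}$ of $\Phi$. Also $|\bar h-m|\le N^{-1/3}$ and $\sum_ie^{|h_i-m|}\le4N$.
\item[(T2)] For all $y\in[N^{-1/2},1/\ell]$, each of $(-y,0)$ and $(0,y)$ contains at least $c_0\varphi(m)yN$ of the $h_i$.
\end{itemize}
For (T2), apply Chernoff's bound at dyadic $y$, using that the density of $h_i$ on $[-1/\ell,1/\ell]$ is at least $e^{-3}\varphi(m)$.

We also need a regression formula. For $C_0\subset[N]$ of size $n_0$ and $a_j=a_j(C_0)$, the conditional mean of $W_I$, $I\subset C_0$, given $(a_j)_{j\in C_0}$ is
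\begin{equation}
\hat W_I=\binom{n_0-1}{p-1}^{-1}\Big[\bar a+\frac{n_0-1}{n_0-p}\sum_{j\in I}(a_j-\bar a)\Big]\,.
\label{hatW}
\end{equation}
Indeed, this array lies in the span of the arrays $\mathbf 1_{j\in I}$ and has the prescribed fields. Write $a_i(C;Y)=\sum_{I:\,i\in I\subset C}Y_I$ for any array $Y$. Summing Eq.~(\ref{hatW}) gives, for $i\in C\subset C_0$ and $n\ge N/2$,
\begin{equation}
a_i(C;\hat W)=\frac{\binom{n-1}{p-1}}{\binom{n_0-1}{p-1}}\Big[a_i+\frac{p-1}n\sum_{j\in C_0\setminus C}(\bar a-a_j)\Big]+O_p\Big(\frac{\max_j|a_j|}N\Big)\,.
\label{regress}
\end{equation}

\subsection{Fields in a single cluster}

Fix $C$ with $p\le n<N$, in the planted law, and let $\alpha=\binom{n-1}{p-1}/d\le r^{p-1}$. The vectors $(a_i)_{i\in C}$ and $(b_i)_{i\in C}$ are independent and exchangeable. Their entries have means $m\alpha$ and $m(1-\alpha)$, and variances $\alpha$ and $1-\alpha$. Their off-diagonal covariances are
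\[
\alpha\,\frac{p-1}{n-1}\qquad\text{and}\qquad \varrho-\alpha\,\frac{p-1}{n-1}\in\Big[0,(1-\alpha)\frac{p-1}{n-1}\Big]\,.
\]
So we can write $a_i=A+\sigma_a\xi_i$ and $b_i=B+\sigma_b\xi_i'$, with $A,B,\xi_i,\xi_i'$ independent Gaussians, $\xi_i,\xi_i'$ standard, and $\sigma_a^2+\sigma_b^2=1-\varrho$. The covariance matrix of $a$ has eigenvalue $p\alpha$ on constant vectors and $\sigma_a^2\le1$ on their orthogonal complement.

Now let $n\ge N/2$, and define
\[
c=\frac{\sigma_a^2-\sigma_b^2}{1-\varrho}\,,\quad
\varsigma=\frac{2\sigma_a\sigma_b}{\sqrt{1-\varrho}}\,,\quad
\zeta_i=\frac{\sigma_b\xi_i-\sigma_a\xi_i'}{\sqrt{1-\varrho}}\,,\quad
\tau=\frac{\sigma_b^2A-\sigma_a^2B}{\sigma_a\sigma_b\sqrt{1-\varrho}}\,.
\]
Substitution gives
\begin{equation}
2a_i-h_i=c\,h_i+\varsigma(\tau+\zeta_i)\,.
\label{rep}
\end{equation}
The $\zeta_i$ are i.i.d.\ standard Gaussians, independent of $A$, $B$ and $h_C=(h_i)_{i\in C}$. Therefore
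\begin{equation}
\Prob(C\text{ is an SSC}\,|\,h_C,\tau)=\exp\Big[-\sum_{i\in C}L\Big(\frac c\varsigma|h_i|+\tau\sgn h_i\Big)\Big]\,.
\label{prob}
\end{equation}
For large $N$ we have
\begin{equation}
\Var\tau\le\frac{p-1}{n-p}\,,\qquad \frac c\varsigma\le\frac1{2\sigma_b}\le\frac1{\min(\sqrt{p\delta},1)}\,.
\label{bounds}
\end{equation}
The first bound holds because $\Var A/\sigma_a^2$ and $\Var B/\sigma_b^2$ both satisfy it. The second follows from $1-\alpha\ge1-e^{-p\delta/2}$. If $\delta$ stays away from zero as $N\to\infty$, then also $\E\tau=O_p(1/N)$, and with $x=-(p-1)\log r$,
\begin{equation}
c=2e^{-x}-1+O_p(1/N)\,,\qquad\varsigma=2\sqrt{e^{-x}(1-e^{-x})}+O_p(1/N)\,.
\label{cs}
\end{equation}

\subsection{Entropy of Self-Sustained Clusters: upper bound}

Assume that $\lambda\to\lambda_\infty\in(0,\infty]$. Then $m\le\ell$ for large $p$, and we use the planted law. By Mills' ratio and monotonicity in $m$, the quantity $\Lambda=p\varphi(m)/\ell$ also tends to $\lambda_\infty$. Let $\mathcal N_k$ count the SSC with $|D|=k\ge1$, and write $v=v(C)$.

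\emph{Step 1: $\delta\ge\ell^2/p$.}
If $n<p$ then $a_i=0$ and $C$ is not an SSC. Otherwise $\sigma_b^2\ge1-\alpha-\varrho\ge1/2$. Given $a$ and $B$, the probability that $|b_i|<|a_i|$ on $C$ is then at most $\prod_i2|a_i|\le(2|a|/\sqrt n)^n$. The covariance of $a$ has norm $p\alpha$, and $\E|g|^n\le(2n)^{n/2}$ for a standard Gaussian $g$ in $\mathbb R^n$. The expectation of the last bound is thus $[O(\sqrt{p\alpha})]^n$. Multiplying by $\binom Nn\le(e/r)^n$,
\[
\E\mathcal N_k\le\big[O(\sqrt p\;r^{(p-3)/2})\big]^n\,.
\]
The bracket is at most $p^{-1/2+o(1)}$, and for fixed $n$ it tends to zero as $N\to\infty$. By dominated convergence, the sum over this range tends to zero. From now on $\delta<\ell^2/p$, that is, $v<2\ell^2$.

\emph{Step 2: small $v$, or large $\Lambda$.}
Let $y=\min(\sqrt{p\delta},1/\ell)$. By (T2), $C$ contains at least $c_0\varphi(m)yN-k$ sites with $|h_i|<y$ and $\tau h_i\le0$. By Eq.~(\ref{bounds}), each contributes at least $L(1)$ to the sum in Eq.~(\ref{prob}). Here and below we use only that $h_C$ extends to an element of $\mathcal T$, so Eq.~(\ref{prob}) applies. Since $\binom Nk\le(e/\delta)^k$ and $2p\delta\log(e/\delta)\le v^2(1+\log_+(1/v))$,
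\[
\frac pN\log\E[\mathcal N_k;\mathcal T]\le v^2\big(1+\log_+(1/v)\big)-c_1\Lambda\min(v,1)\,.
\]
The right side is below $-\frac12c_1\Lambda\min(v,1)$ in three cases:
\begin{itemize}
\item for $v\le v_0$, where $v_0$ is a small constant;
\item for bounded $v$, if $\lambda_\infty=\infty$;
\item for all $v<2\ell^2$, if $\Lambda\ge\ell^5$.
\end{itemize}
As $v\ge N^{-1/2}$, the corresponding sums over $k$ tend to zero.

We may now assume $v\ge v_0$ and $\Lambda\le\ell^5$. Then $m^2=\ell^2-O(\log\ell)$ and $\lambda\sim\Lambda$. Let $Q(\tau)$ be $p/N$ times the infimum over $h\in\mathcal T$ of the sum in Eq.~(\ref{prob}). The bounds on $\E\tau$ and $\Var\tau$ give $\E e^{n\tau^2/(2p)}=O_p(1)$, and so
\begin{equation}
\E[\mathcal N_k;\mathcal T]\le O_p(1)\exp\Big[\frac Np\sup_\tau F(\tau)\Big]\,,\qquad
F(\tau)=p\delta\log\frac e\delta-\frac{r\tau^2}2-Q(\tau)\,.
\label{F}
\end{equation}

\emph{Step 3: $v$ in a compact subset of $(0,\infty)$, and $\lambda_\infty<\infty$.}
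Here $p\delta\log(e/\delta)=v^2/8+o(1)$ and $\varsigma/c\sim v/\ell$. By (T1), the number of sites with $ch_i/\varsigma$ in a given bounded interval is $\frac Np[\lambda_\infty v\int e^{vz}dz+o(1)]$, the integral being over that interval. Deleting the $k=o(N/p)$ sites of $D$ does not change this.

Keep only the sites with $|ch_i/\varsigma|\le z_0$ in Eq.~(\ref{prob}), and then let $z_0\to\infty$. This gives $Q(\tau)\ge\lambda_\infty G(v,\tau)-o(1)$, uniformly for bounded $\tau$. Large $|\tau|$ is irrelevant because $Q\ge0$. Hence, uniformly in $v$,
\begin{equation}
\sup_\tau F(\tau)\le\Sigma_{\lambda_\infty}(v)+o(1)\,.
\label{upper}
\end{equation}

\emph{Step 4: large $v$.}
We claim that there is a constant $v_1$ such that $\sup F\le-1$ for $v\ge v_1$ and large $p$. If not, there is a sequence with $p\to\infty$, $v\to\infty$ and $F(\tau)\ge-1$, along which $N$ is as large as we wish. The last inequality reads
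\begin{equation}
Q(\tau)\le\frac r2(\tau_1^2-\tau^2)\le\tau_1(\tau_1-\tau)\,,\qquad
\tau_1^2=\frac2r\Big(p\delta\log\frac e\delta+1\Big)\,,
\label{Qup}
\end{equation}
with $|\tau|\le\tau_1$. Since $\ell^{-2}\le p\delta\le\ell^2$, we have $\tau_1^2=x\,(m^2+O(\log\ell))+O(1)$.

Put $x_1=\min(x,1)$. By Eq.~(\ref{cs}), $\varsigma\le2\sqrt x$ and $\varsigma\sqrt x\le2x_1$, so that $m\varsigma\tau_1\le m^2\varsigma\sqrt x+O(x_1\log\ell+1)$. Moreover
\[
1-c-\varsigma\sqrt x=2(1-e^{-x})\Big(1-\sqrt{\frac x{e^x-1}}\Big)\ge2c_2x_1^2\,.
\]
Define $y=m(m-cm-\varsigma\tau)$ and $y'=m\varsigma(\tau_1-\tau)\ge0$. These estimates give
\begin{equation}
y\ge y'+c_2m^2x_1^2-O(1)\,.
\label{y}
\end{equation}

To bound $Q$ from below, use $L\ge\bar\Phi$ at the sites of $C$ with $h_i>0$. By (T1) and $c^2+\varsigma^2\to1$, the average of $\bar\Phi(ch_i/\varsigma+\tau)$ over all $N$ sites tends to $\bar\Phi(cm+\varsigma\tau)$. We subtract the sites with $h_i\le0$ and those of $D$. With Eq.~(\ref{Qup}), this yields
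\begin{equation}
p\,\bar\Phi(m-y/m)\le\lambda+p\delta+\tau_1(\tau_1-\tau)+o(1)\,.
\label{tail}
\end{equation}
The right side is $O(\ell^5)$. The left side increases with $y$, and equals $(1+o(1))\lambda e^y$ when $|y|=O(\log\ell)$. Hence $y=O(\log\ell)$, and Eq.~(\ref{y}) forces $x\to0$.

It follows that $p\delta\to0$, $m\varsigma\sim v$ and $\tau_1\sim v/2$, so $\tau_1(\tau_1-\tau)\le y'$. Equations~(\ref{y}) and~(\ref{tail}) now give $\lambda e^{y'-O(1)}\le\lambda+1+y'$, whence $y'=O(1)$. Therefore $Q(\tau)=O(1)$ and $\tau=\tau_1-o(1)\to\infty$. But by (T2) at least $(c_0\Lambda-o(1))N/p$ sites of $C$ have $-1/\ell<h_i<0$. Each contributes at least $L(1-\tau)\to\infty$ to Eq.~(\ref{prob}), which contradicts $Q(\tau)=O(1)$.

Steps 1, 2 and 4 prove the last assertion of Theorem~\ref{entropy}. Its upper bounds follow from Eqs.~(\ref{F}) and~(\ref{upper}) by Markov's inequality.

If Theorem~\ref{onset}(a) failed, it would fail along a sequence with $p\to\infty$ and $\lambda\to\lambda_\infty\in(\lambda_*,\infty]$. For $\lambda_\infty=\infty$, Steps 1, 2 and 4 exclude all sizes. For finite $\lambda_\infty$, the function $\Sigma_{\lambda_\infty}$ is continuous and negative on $[v_0,v_1]$, so Step 3 excludes the remaining sizes. This proves Theorem~\ref{onset}(a).

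\subsection{Avalanches}

Fix a set $C_0$ and a power of two $V=\eta N$ with $4\le V<|C_0|$. For an array $Y$, define the seminorm
\begin{equation}
\Gamma(Y)=\frac1V\max\sum_{l=1}^V\big|a_{i_l}(C_0;Y)-a_{i_l}(C_0\setminus\{i_1,\dots,i_{l-1}\};Y)\big|\,,
\end{equation}
where the maximum is over sequences of distinct sites of $C_0$. Call $i\in C_0$ \emph{$\mu$-weak} if $(2a_i(C_0)-h_i)\sgn h_i<\mu$.

\begin{lemma}\label{aval}
(i) Suppose that at most $V/4$ sites are $\mu$-weak and that $\Gamma(W)<\mu/4$. Then for every $B_0\subset C_0$ with $|B_0|\le V/4$ there is an SSC $C\subset C_0\setminus B_0$ with $|C_0\setminus C|<V$.

(ii) Every array satisfies $\Gamma(Y)\le4\sqrt{p/N}\,\|Y\|$.

(iii) If $\E\exp\sum_I\psi_IY_I\le\exp\sum_I\psi_I^2/(2d)$ for all $\psi$, then $\Gamma(Y)=O(\sqrt{p\eta\log(e/\eta)})$ with probability at least $1-e^{-V}$.
\end{lemma}

\begin{proof}
For (i), remove the sites of $B_0$. Then remove a site violating Eq.~(\ref{ssc}) in the current set, as long as there is one. Suppose that $V$ sites get removed. At least $V/2$ of them are neither weak nor in $B_0$, and the in-cluster field of each of these has moved by at least $\mu/2$ when it is removed. Then $\Gamma(W)\ge\mu/4$, a contradiction.

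For (ii) and (iii) we split the ordering dyadically, as is done for random tournaments~\cite{Vega}. Replace the absolute values by signs $\epsilon_i$. At level $j$, cut the sequence into $2^j$ consecutive blocks of equal length, and let $A_i^j$ be the union of the blocks preceding that of $i$. The sum telescopes into the terms
\[
\sum_i\epsilon_i\big[a_i(C_0\setminus A_i^{j-1};Y)-a_i(C_0\setminus A_i^j;Y)\big]=\sum_I\psi^j_IY_I\,,\qquad1\le j\le\log_2V\,.
\]
A site $i\in I$ contributes to $\psi_I^j$ only if it lies in the first block $\mathcal B$ of level $j-1$ met by $I$, and is not the first site of $I$ in that block. So $|\psi_I^j|\le|I\cap\mathcal B|-1$. Summing over the blocks of level $j-1$,
\[
\frac1d\sum_I(\psi_I^j)^2\le\frac1d\sum_{\mathcal B}\sum_I|I\cap\mathcal B|\,(|I\cap\mathcal B|-1)\le2^{1-j}V^2\frac pN\,.
\]
Cauchy--Schwarz gives (ii). There are at most $(e/\eta)^V2^{(j+1)V}$ arrays $\psi^j$. By a union bound, outside an event of probability $e^{-(j+1)V}$ every term of level $j$ is at most $V[2^{2-j}p\eta(\log(e/\eta)+2j+2)]^{1/2}$. Summing over $j$ gives (iii).
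\end{proof}

This lemma already settles the temperatures well below $T_s$.

\begin{lemma}\label{low}
Fix $0<\epsilon<1$. For all large $p$ and all $m\ge(1+\epsilon)\ell$, w.h.p.\ there are exponentially many proper SSC.
\end{lemma}

\begin{proof}
We use the equilibrium law~(\ref{gauge}). By (G1), $W-\E W$ satisfies the hypothesis of Lemma~\ref{aval}(iii). By symmetry $\E W_I=m'/d$, where $m'=\E\bar h$. This is proportional to minus the mean energy, so it is nondecreasing in $\beta$. At $m=(1+\epsilon)\ell$, the comparison with the planted law and $\Var\bar h\le p/N$ give $m'\to m$ as $N\to\infty$. Hence $m'\ge(1+\epsilon/2)\ell$ in the whole range.

Take $C_0=[N]$, $\mu=m'/\ell\ge1$, and $\eta$ within a factor two of $p^{-1-\epsilon/2}$. A site is $\mu$-weak if $|h_i|<\mu$. Apply (G1) to the sum of the $h_i$ over $V/4$ given sites. All of them are weak with probability at most
\[
\exp\Big[-\frac V4\,\frac{(m'-\mu)^2}{2(1+p\eta)}\Big]\le p^{-(1+\epsilon-o(1))V/4}\,.
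\]
There are $p^{(1+\epsilon/2+o(1))V/4}$ such sets, so w.h.p.\ fewer than $V/4$ sites are weak.

Also $\Gamma(\E W)\le m'p\eta=o(\mu)$, and w.h.p.\ $\Gamma(W-\E W)=o(1)$. By Lemma~\ref{aval}(i), every set of $V/4$ sites lies in the complement of an SSC, and this complement has fewer than $V$ sites. So there are at least $\binom N{V/4}2^{-V}\ge(4\eta)^{-V/4}$ proper SSC.
\end{proof}

\subsection{Entropy of Self-Sustained Clusters: lower bound}

We first treat the linear problem. Let $P_1,\dots,P_k$ be disjoint sets of size $q$, and attach an independent standard Gaussian vector $g_j$ to each of their elements. A \emph{transversal} $D$ contains one element of each set. Put $X^D=k^{-1/2}\sum_{j\in D}g_j$.

\begin{lemma}\label{cover}
Let $0<\theta\le1/4$ and $\gamma(K)\ge q^{-(1-2\theta)k}$. Then $Z=\#\{D:X^D\in K\}/(q^k\gamma(K))$ satisfies $\E Z^{1+\theta}\le\exp(kq^{-\theta^2})$.
\end{lemma}

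\begin{proof}
Fix $D$, let $f=\mathbf 1_K(X^D)/\gamma(K)$, and let $f_A=\E[f\,|\,g_j,\,j\in A]$ for $A\subset D$. A uniform transversal meets $D$ exactly in $A$ with probability at most $q^{-|A|}$. So $\E[Z\,|\,g_j,\,j\in D]\le\sum_Aq^{-|A|}f_A$. By symmetry, Jensen's inequality and subadditivity of $z^\theta$,
\[
\E Z^{1+\theta}=\E[fZ^\theta]\le\sum_{A\subset D}q^{-\theta|A|}\,\E[ff_A^\theta]=\sum_{A\subset D}q^{-\theta|A|}\,\E f_A^{1+\theta}\,.
\]
By (G2) with $\omega=|A|/k$, we have $\|f_A\|_{1+\theta}\le\|f\|_{1+\theta\omega}\le\gamma(K)^{-\theta\omega}$. Hence $\E f_A^{1+\theta}\le q^{\theta(1-\theta)|A|}$, and the sum is at most $(1+q^{-\theta^2})^k$.
\end{proof}

\begin{lemma}\label{lower}
Assume $m\sim\ell$ and $\lambda\to\lambda_\infty\in[0,\infty)$. Fix $v>0$ and $t$ with $\Sigma_0:=v^2/8-t^2/2-\lambda_\infty G(v,t)>0$, and fix $0<\varepsilon<\Sigma_0/2$. For all large $p$, w.h.p.\ there are at least $\exp[\frac Np(\Sigma_0-2\varepsilon)]$ SSC with $v(C)=v+o(1)$.
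\end{lemma}

\begin{proof}
We work in the planted law and condition throughout on $h\in\mathcal T$. Note that $|t|<v/2$. Let $w=v/\ell$ and $k=\lfloor Nw^2/(4p)\rfloor$.

\emph{Step 1: the candidate sets.}
Define the soft sites and the pool of sites to be left out by
\[
S=\{i:|h_i|\le\sqrt\ell\}\,,\qquad P=\{j:|h_j-(1-2t/v)m|\le1\}\,.
\]
These sets are disjoint. By (T1), $|S|\le Np^{-1+o(1)}$ and $|P|=Np^{-4t^2/v^2+o(1)}$. Choose disjoint $P_1,\dots,P_k\subset P$ of size $q=\lfloor|P|/k\rfloor=p^{1-4t^2/v^2+o(1)}$. Then
\[
k\log q=\frac Np\Big(\frac{v^2}8-\frac{t^2}2+o(1)\Big)\,.
\]
For a small constant $\kappa>0$, let
\[
K=\big\{X\in\mathbb R^S:(1-\kappa)|h_i|/w+(t+X_i)\sgn h_i\ge\kappa\quad\forall\,i\in S\big\}\,.
\]
The limiting density of $h_i/w$ at $z$ is at most $w\varphi(m)e^{mwz}$, where $pw\varphi(m)\to\lambda_\infty v$ and $mw\to v$. By (T1) and dominated convergence, for $\kappa$ small enough,
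\[
-\log\gamma(K)=\sum_{i\in S}L\big((1-\kappa)|h_i|/w+t\sgn h_i-\kappa\big)\le\frac Np\big(\lambda_\infty G(v,t)+\varepsilon\big)\,.
\]
Thus the hypothesis of Lemma~\ref{cover} holds with a constant $\theta>0$, and
\begin{equation}
q^k\gamma(K)\ge\exp\Big[\frac Np(\Sigma_0-\varepsilon-o(1))\Big]\,.
\label{count}
\end{equation}

\emph{Step 2: a Gaussian matrix.}
Let $W^\circ=W-\E[W|h]$ and $M_{ij}=\sum_{I\supset\{i,j\}}W^\circ_I$. This array, indexed by unordered pairs, lies in the space $\mathcal V$ of arrays with zero row sums.

Consider the same sums with $W$ in place of $W^\circ$. The covariance of two of them is $d^{-1}\binom{N-4+u}{p-4+u}$ when the pairs share $u$ indices. This matrix acts on $\mathcal V$ as the scalar
\[
\sigma^2=\frac1d\Big[\binom{N-2}{p-2}-2\binom{N-3}{p-3}+\binom{N-4}{p-4}\Big]=\frac1d\binom{N-4}{p-2}\sim\frac pN\,.
\]
Their covariance with $h_l$ depends only on whether $l\in\{i,j\}$, so their component in $\mathcal V$ is independent of $h$ and equals $M$. Hence $M/\sigma$ is a standard Gaussian in $\mathcal V$.

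Let $\tilde g$ be an independent standard Gaussian in $\mathcal V^\perp$. Then $g=\tilde g-M/\sigma$ has i.i.d.\ standard entries and is independent of $h$. We will apply Lemma~\ref{cover} to the columns $g_j=(g_{ij})_{i\in S}$, $j\in P$.

\emph{Step 3: linearization.}
Fix a transversal $D$, with complement $C$, and let $X_i=k^{-1/2}\sum_{j\in D}g_{ij}$ for all $i\in C$. Equation~(\ref{regress}) with $C_0=[N]$ gives
\[
2\E[a_i|h]-h_i=(1+o(1))h_i+w(t+o(1))\,.
\]
The fluctuation $a_i^\circ=a_i(C;W^\circ)$ satisfies the exact identity
\[
a_i^\circ=\sigma\sqrt k\,X_i-\sigma\sum_{j\in D}\tilde g_{ij}+\sum_{I\ni i}(|I\cap D|-1)_+W_I^\circ\,.
\]
The space $\mathcal V^\perp$ is spanned by the $N$ row indicators, whose Gram matrix is at least $(N-2)\mathrm{Id}$. So the second term has variance at most $\sigma^2(k^2+k)/(N-2)$. The third has variance at most $d^{-1}\sum_{I\ni i}|I\cap D|(|I\cap D|-1)\le(p\delta)^2$. Both variances are $O(w^4)$, and $2\sigma\sqrt k\sim w$.

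By symmetry under permutations of $C$, Gaussian regression on $X$ takes the form $a_i^\circ=\chi X_i+\chi'\bar X+\rho_i$, with $\rho$ independent of $X$. The variance bound just obtained gives $2\chi\sim w$ and $\Var\rho_i=O(w^4)$. The average of the $a_i^\circ$ has variance at most $p/n$, so $|\chi'|\le2\sqrt p$. Altogether, uniformly in $i\in C$,
\begin{equation}
2a_i-h_i=2\chi\big[(1+o(1))h_i/w+t+o(1)+X_i\big]+2\chi'\bar X+2\rho_i\,.
\label{lin}
\end{equation}

\emph{Step 4: solutions of the linear problem are nearly SSC.}
Condition also on $(X_i)_{i\in S}\in K$. The $X_i$ remain independent. Those in $S$ are conditioned on half-lines of probability bounded below, and the others remain standard. So w.h.p.\ $|\chi'\bar X|\le p^{-1/2+o(1)}=o(w)$.

On this event, Eq.~(\ref{lin}) shows that a site $i\in S$ is $(\kappa w/2)$-weak for $C_0=C$ only if $|\rho_i|\ge\kappa w/5$. Since $w^{-2}=2v^{-2}\log p$, this has probability at most a fixed negative power of $p$. A site outside $S$ is weak only if $|\chi X_i+\rho_i|\ge\sqrt\ell/4$, which has probability $o(p^{-2})$. The expected number of sites meeting these conditions is therefore at most $Np^{-1-c_3}$. Fix
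\[
0<\nu<\min\Big\{c_3,\ \frac{\theta^2}2\Big(1-\frac{4t^2}{v^2}\Big)\Big\}\,,
\]
and take $V$ within a factor two of $Np^{-1-\nu}$. By Markov's inequality, at most $V/8$ sites are weak with probability $1-o(1)$.

Next we bound $\Gamma(W)$ for $C_0=C$. Let $\hat W$ be given by Eq.~(\ref{hatW}). Each $X_i$ is a linear function of $W$ and $\tilde g$, invariant under permutations of $C\setminus\{i\}$. It thus depends on the interactions inside $C$ only through $(a_j(C))_{j\in C}$. The same is true of $h$. Consequently $(W_I-\hat W_I)_{I\subset C}$ is independent of everything we have conditioned on. Lemma~\ref{aval}(iii) gives $\Gamma(W-\hat W)=O(p^{-\nu/2}\ell)$ w.h.p.

From $a_j=\alpha h_j+O(w)+\chi X_j+\rho_j$, (T1) and Markov's inequality, we have $\sum_{j\in C}e^{|a_j-m|}=O(N)$ with probability at least $0.9$. In that case $\max_j|a_j|=O(\log N)$, and by Jensen's inequality the average of $|a_j|$ over any $V$ or more sites is $O(\log p)$. Equation~(\ref{regress}) then gives $\Gamma(\hat W)=O(p\eta\log p)=O(p^{-\nu}\log p)$.

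Call $D$ \emph{good} if its complement has at most $V/8$ sites that are $(\kappa w/2)$-weak and satisfies $\Gamma(W)\le p^{-\nu/3}$. We have shown that, given $X^D\in K$, the set $D$ is good with probability at least $1/2$.

\emph{Step 5: concentration and repair.}
Let $Z'\le Z$ be the contribution of the good transversals to $Z$. Then $\E Z'\ge1/2$, and H\"older's inequality gives $1/4\le\|Z\|_{1+\theta}\,\Prob(Z'\ge1/4)^{\theta/(1+\theta)}$. By Lemma~\ref{cover},
\[
\Prob(Z'\ge1/4)\ge4^{-1-1/\theta}\exp(-kq^{-\theta^2}/\theta)\ge\exp(-Np^{-1-2\nu})\,.
\]
Let $\mathcal G$ be the set of arrays with fields $h$ that have at least $q^k\gamma(K)/4$ good transversals. Its probability obeys the same lower bound. Given $h$, the array $W$ is a standard Gaussian in an affine space. By (G3), w.h.p.
\[
W=W'+Y\,,\qquad W'\in\mathcal G\,,\qquad\|Y\|\le R:=3\sqrt{Np^{-1-2\nu}}\,.
\]

Let $D$ be good for $W'$. By Lemma~\ref{aval}(ii), $\Gamma(W)\le p^{-\nu/3}+O(p^{-\nu})=o(w)$. The Gram matrix of the map $Y\mapsto a(C;Y)$ is the covariance matrix of $a$. So $a(C;Y)$ is a constant vector with entries at most $R\sqrt{p/n}=o(w)$ in modulus, plus a vector of Euclidean norm at most $R$. Only $O(R^2/w^2)=o(V)$ of its entries exceed $\kappa w/8$ in modulus. Hence, for $W$, at most $V/4$ sites are $(\kappa w/4)$-weak.

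Lemma~\ref{aval}(i) now gives an SSC whose complement contains $D$ and has fewer than $k+V=(1+o(1))k$ sites. Each SSC arises from at most $2^{2k}=e^{o(N/p)}$ sets $D$. With Eq.~(\ref{count}), this proves the lemma.
\end{proof}

For the lower bound in Theorem~\ref{entropy}, apply Lemma~\ref{lower} with $v\in(v_-,v_+)$ and $t$ nearly optimal.

If Theorem~\ref{onset}(b) failed, it would fail along a sequence with $p\to\infty$ and $\lambda\to\lambda_\infty<\lambda_*$. Then $\liminf m/\ell\ge1$. Along a subsequence, either $m\ge(1+\epsilon)\ell$ for a fixed $\epsilon>0$, or $m\sim\ell$. Lemma~\ref{low} rules out the first case. In the second, the definition of $\lambda_*$ provides $(v,t)$ with $\Sigma_0>0$, and Lemma~\ref{lower} rules it out. Theorems~\ref{onset} and~\ref{entropy} are proved.

\subsection{The largest proper cluster}

We prove Theorem~\ref{gap}. Now $p\ge2$ and $\beta$ are fixed, and constants may depend on them. Fix $C$ with $N/2\le n<N$. The representation~(\ref{rep}) holds under $\Prob_0$, which is the planted law with zero mean. Gaussian regression on $a$ and $b$ gives
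\[
W=W^\perp+\sum_{i\in C}\big(a_iY^i+b_i\tilde Y^i\big)\,,
\]
with $W^\perp$ independent of $A,B,\xi,\xi'$.

Here $Y^i$ is supported on the interactions inside $C$, and $Y_I^i=d^{-1}\sum_{j\in I}y_j$, where $y$ is the $i$th column of the inverse covariance matrix of $a$. That covariance matrix is $\sigma_a^2\,\mathrm{Id}$ plus a nonnegative constant matrix. Hence $\sum_j|y_j|\le2/\sigma_a^2$, and $\|Y^i\|_1\le2\alpha/\sigma_a^2\le3$ for large $N$. The same argument gives $\|\tilde Y^i\|_1\le3$.

Under $\Prob_0$, given $\mathcal F=(W^\perp,A,B,\zeta)$, the fields $h_i$ with $i\in C$ are independent Gaussians of mean $A+B$ and variance $1-\varrho$. Changing one $h_i$ by a unit changes $a_i$ by $(1+c)/2$ and $b_i$ by $(1-c)/2$. It therefore changes $U(W)$ by at most $6m$.

Now reweight by $2^Ne^{-U(W)}$ to obtain the equilibrium law. The conditional density of $h_i$, given $\mathcal F$ and the other fields of $C$, is a Gaussian density times the exponential of a $6m$-Lipschitz function. If $|A+B|\le K_0$, it is therefore at least a constant $c_4=c_4(K_0)$ on $[-1,1]$.

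Consider two events: that $|A+B|>K_0$, and that $|\tau+\zeta_i|<\kappa$ for at least $n/2$ sites. Under $\Prob_0$ their probabilities are at most $2e^{-K_0^2N/(2p)}$ and $2^n\kappa^{n/2}$. Choose $K_0$ large and $\kappa<1$ small so that both are below $8^{-N}$. Since $U\ge0$, their equilibrium probabilities are below $4^{-N}$.

Outside these events, at least $N/4$ sites of $C$ have $|\tau+\zeta_i|\ge\kappa$. By Eqs.~(\ref{rep}) and~(\ref{bounds}), such a site violates Eq.~(\ref{ssc}) whenever $|h_i|\le\kappa\sqrt\delta$ and $h_i$ has the sign opposite to $\tau+\zeta_i$. This is an interval determined by $\mathcal F$. Conditioning on one site at a time,
\[
\Prob(C\text{ is an SSC})\le2\cdot4^{-N}+\big(1-c_4\kappa\sqrt\delta\big)^{N/4}\,.
\]
The expected number of SSC with $1\le k\le\delta_0N$ is thus at most
\[
2^{1-N}+\sum_{1\le k\le\delta_0N}\exp\Big[N\Big(\delta\log\frac e\delta-\frac{c_4\kappa}4\sqrt\delta\Big)\Big]\,.
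\]
For $\delta_0$ small enough, each term of the sum is at most $\exp(-c_4\kappa\sqrt{kN}/8)$. The bound tends to zero, which proves Theorem~\ref{gap}.

\end{document}
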